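\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{lemm}{Lemma}
\theoremstyle{definition}
\newtheorem{Rem}{Remark}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\title{An unbounded gap in sample size between\\ variance and mean discrepancy tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The maximum variance discrepancy was proposed to find differences between distributions that the maximum mean discrepancy (MMD) misses. We prove that such differences exist, in terms of sample size, when covariance operators are compared in operator norm. We construct a class of smooth alternatives to $N(0,I_d)$ that the variance test with a Gaussian kernel detects from a number of observations independent of $d$. On this class the best MMD permutation test, over all kernels fixed in advance, needs order $\sqrt d$ observations. We also consider the pairs whose squared variance discrepancy is at least $1/M$ times the largest pooled variance. In the worst case over these pairs the variance test needs $O(M\log M)$ observations, the best MMD test needs order $M^{3/2}$, and a permutation test based on any U-statistic of fixed degree $r$ needs at least order $M^{1+1/r}$. The lower bounds follow from a general theorem that turns a second-moment inequality into a bound on the power against small contaminations, with no moment condition on the statistic.
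\end{abstract}

\section{Introduction}
Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$ be independent samples from distributions $P$ and $Q$, and suppose that $H_0:P=Q$ is to be tested. The Maximum Mean Discrepancy (MMD) test \cite{Gretton} maps the data into a reproducing kernel Hilbert space and compares the two means. Makigusa \cite{Makigusa} proposed to compare the two covariance operators instead, in order to detect differences that escape the MMD, and reported higher power in simulations. Later work has considered higher cumulants \cite{Bonnier}, other norms of covariance operators \cite{Castellanos}, and the Gaussian measures that these operators define \cite{Santoro}.

Can a comparison of variances really detect something that no comparison of means can? There is good reason to doubt it. The Hilbert--Schmidt distance between uncentered covariance operators for a kernel $k$ is exactly the MMD for $k^2$, so a gain over one MMD test may only reflect a change of kernel. Known limitations of MMD tests do not settle the question. They concern a given kernel \cite{BLY,Hagrass} or kernels of a given form \cite{YanZhang}, and the remedy in \cite{BLY} is an MMD with another kernel.

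We answer the question affirmatively for the largest difference of variances over the unit ball of the space. This is the operator norm of the difference of the covariance operators, whereas \cite{Makigusa} uses the Hilbert--Schmidt norm. Our main result concerns $P=N(0,I_d)$ and a class of smooth alternatives. The variance test with the ordinary Gaussian kernel detects all of them from a bounded number of observations. Every MMD permutation test whose kernel is fixed in advance needs more than $\sqrt d$ observations, even if the kernel is designed for this class, and the order $\sqrt d$ is attained. The norm matters, since the Hilbert--Schmidt test with the same Gaussian kernel also needs an unbounded number of observations. Our second result concerns sample sizes at which the variance discrepancy can be estimated. There the advantage is polynomial, and we find its exponent, $3/2$. To our knowledge these are the first results that separate a test based on kernel covariance operators from the MMD tests for all kernels at once.

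The main difficulty is that an arbitrary kernel may have very heavy tails, so the mean and variance of an MMD statistic do not control its power. The same difficulty is known for low-degree lower bounds \cite{BBHLS}, which do not by themselves exclude thresholding; see \cite{DKLP}, where polynomial threshold tests are excluded in a specific model. We overcome it for contamination alternatives and all statistics of fixed order on any sample space. The proof combines ideas on the sensitivity of polynomial threshold functions \cite{Peres,BOW,HKM,Kane,KKL} with a truncation in the spirit of \cite{KlassNowicki,LatalaZinn}.

Section \ref{sec:def} defines the tests. Section \ref{sec:gap} gives the unbounded gap, Section \ref{sec:poly} the polynomial gap, and Section \ref{sec:general} the general lower bound. Section \ref{sec:concl} concludes, and the proofs are collected in Section \ref{sec:proofs}.

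\section{Variance discrepancy in operator norm}\label{sec:def}
Throughout, $k(x,y)=\exp(-\sigma\|x-y\|^2)$ is the Gaussian kernel on $\mathbb{R}^d$, with reproducing kernel Hilbert space $H(k)$, and $\kappa$ denotes an arbitrary measurable kernel. We write $\mu_k(P)$ and $\Sigma_k(P)$ for the mean and the covariance operator of $k(\cdot,X)$, $X\sim P$. Thus $\MMD_k(P,Q)=\|\mu_k(P)-\mu_k(Q)\|$. For operators, $\|\cdot\|$ is the operator norm. Define
\[
V(P,Q)=\sup_{\|f\|_{H(k)}\le1}|\Var_Pf-\Var_Qf|=\|\Sigma_k(P)-\Sigma_k(Q)\|.
\]
The discrepancy of \cite{Makigusa} is $T(P,Q)=\|\Sigma_k(P)-\Sigma_k(Q)\|_{\HS}$. Since $\|\mu_k\|\le1$,
\begin{equation}\label{eq:pop}
V\le T\le \MMD_{k^2}+2\,\MMD_k\le3\,\MMD_{k+k^2}.
\end{equation}
So at the population level both are dominated by an MMD.

Let $Z=(X_1,\dots,X_n,Y_1,\dots,Y_n)$, with Gram matrix $K_Z$. A \emph{split} is a vector $\xi\in\{-1,1\}^{2n}$ with zero sum, and $\eta$ denotes the observed split. Let $\Pi_\pm$ be the orthogonal projection onto the vectors that are supported on $\{i:\xi_i=\pm1\}$ and have zero sum. Put $\Pi=\Pi_++\Pi_-$ and $\Lambda=\Pi_+-\Pi_-$. The difference of the two empirical covariance operators has the same nonzero eigenvalues as $\Lambda K_Z/n$. Hence the plug-in statistics are
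\begin{equation}\label{eq:gram}
\widehat V=\text{spectral radius of }\Lambda K_Z/n,\qquad \widehat T^2=\tr\{(\Lambda K_Z)^2\}/n^2 .
\end{equation}

The permutation $p$-value $p_F$ of a statistic $F$ is the proportion of permutations $\pi$ with $F(Z_\pi)\ge F(Z)$. The test that rejects when $p_F\le\alpha$ has level $\alpha$. We call the test based on $\widehat V$ the \emph{variance test}.

A function has \emph{order $r$} if it is a finite sum of real measurable functions, each depending on at most $r$ of its arguments. No symmetry or integrability is assumed. Every U- or V-statistic of degree $r$ has order $r$. In particular, the biased and unbiased squared MMD statistics have order 2 for every $\kappa$, and $\widehat T^2$ has order 4.

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. For a class $\mathcal C$ of pairs $(P,Q)$, let $n_V(\mathcal C)$ be the least $n\ge2$ at which the level $\alpha$ variance test has power at least $1-\beta$ on all of $\mathcal C$. Define $n_T(\mathcal C)$ in the same way from $\widehat T^2$. Let $n_{\MMD}(\mathcal C)$ and $n_r(\mathcal C)$ be the least $n\ge2$ at which this power is reached by the permutation test for \emph{some} MMD statistic and for \emph{some} statistic of order $r$, respectively. The statistic may depend on $\mathcal C$ and $n$. Clearly $n_2\le n_{\MMD}$.

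The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless a dependence is indicated.

\section{Comparison of the tests}
\subsection{Bounded sample size in high dimension}\label{sec:gap}
Let $P=N(0,I_d)$, and let $\nu$ be the uniform distribution on the unit sphere of $\mathbb R^d$. We draw an alternative at random as follows.

Put $L=\lfloor c_0d\rfloor$, where $c_0$ is a small absolute constant. Let $t_{ab}=t_{ba}$, $1\le a<b\le L$, be independent copies of $|\ip{U}{U'}|$, where $U,U'\sim\nu$ are independent, and put $t_{aa}=1$. Condition on the event
\[
\mathcal G=\Big\{(t_{ab})\text{ is positive definite and }\max_{a\ne b}t_{ab}\le d^{-1/4}\Big\}.
\]
Choose unit vectors $v_1,\dots,v_L$ with Gram matrix $(t_{ab})$, and apply a common Haar orthogonal transformation to them. Given these vectors, let $R$ be the distribution of
\[
(\zeta\rho\,v_I+G)/\sqrt2,
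\]
where $\zeta$ is a random sign, $\rho^2\sim\chi^2_d$ with $\rho\ge0$, $I$ is uniform on $\{1,\dots,L\}$ and $G\sim P$, all independent. The alternative is
\begin{equation}\label{eq:Q}
Q=(1-\gamma)P+\gamma R.
\end{equation}
It has a smooth positive density.

\begin{Thm}\label{thm:gap}
There are absolute constants $c,C,d_0,\gamma_0>0$ with the following property. Let $d\ge d_0$, $2\le n\le\sqrt d$, $0<\sigma\le d^{-3/4}$, and $\gamma\le\gamma_0$ with $1/\gamma\in\mathbb N$. Let $\Pr$ refer to drawing $Q$ as in \eqref{eq:Q} and then the two samples.
\begin{itemize}
\item[(i)] $\Pr\big(p_{\widehat V}\le2e^{-\gamma n/16}\big)\ge1-C\gamma^2-C\gamma^{-1}n^{-1/4}$.
\item[(ii)] For every statistic $F$ of order $2$ and every $\alpha\in(0,1)$,
\[
\Pr(p_F\le\alpha)\le\alpha+C\gamma^c.
\]
Moreover, if $t$ is any critical value computed from $X_1,\dots,X_n$, then $\Pr(F>t)$ differs by at most $C\gamma^c$ from its value under $Q=P$.
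\item[(iii)] For fixed $n$ and $\gamma$, $\limsup_{d\to\infty}\Pr(p_{\widehat T^2}\le\alpha)\le\alpha+C\gamma^c$.
\end{itemize}
\end{Thm}

\begin{Cor}\label{cor:gap}
Let $0<\sigma=\sigma_d\le d^{-3/4}$. There are $n_0$ and $C$, depending only on $\alpha$ and $\beta$, and for all large $d$ a class $\mathcal C_d$ of pairs $(N(0,I_d),Q)$ of the form \eqref{eq:Q}, such that
\[
n_V(\mathcal C_d)\le n_0,\qquad \sqrt d<n_2(\mathcal C_d)\le n_{\MMD}(\mathcal C_d)\le C\sqrt d,\qquad \lim_{d\to\infty}n_T(\mathcal C_d)=\infty .
\]
\end{Cor}

The range of $\sigma$ contains the usual scale $1/d$ and the values $d^{-3/4}$ and $d^{-7/8}$ used in the simulations of \cite{Makigusa}. The second assertion of (ii) covers the spectral and subsampling critical values used there for the MMD. Also by (ii), a Bonferroni combination of $m$ MMD permutation tests has average power at most $\alpha+Cm\gamma^c$.

\begin{Rem}
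The mechanism is as follows. The vectors $v_a$ make acute angles with each other, and this creates a large eigenvalue. After averaging over $Q$, however, two observations from different components of $R$ look like two independent Gaussian vectors, because the random signs hide the acuteness. The population MMD in \eqref{eq:pop} is carried by pairs from the same component, and such a pair is unlikely to occur among $\sqrt d$ observations.
\end{Rem}

\subsection{Sample sizes at which the discrepancy can be estimated}\label{sec:poly}
In Theorem \ref{thm:gap} the variance test succeeds although $\widehat V$ is far from $V$. We now measure the difficulty of a pair by a population quantity. Put $\bar P=(P+Q)/2$ and
\[
\mathcal D_M=\big\{(P,Q):V(P,Q)>0,\ \ \|\Sigma_k(\bar P)\|\le M\,V(P,Q)^2\big\}.
\]
The proof of part (i) below shows that $O(M\log M)$ observations suffice to estimate $V$ within a constant factor on this class.

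\begin{Thm}\label{thm:poly}
Let $d\ge1$ and $\sigma>0$ be arbitrary, and let $r\ge2$. There are $c,C,M_0>0$, depending only on $\alpha,\beta,r$, such that for $M\ge M_0$:
\begin{itemize}
\item[(i)] $n_V(\mathcal D_M)\le CM\log M$;
\item[(ii)] $n_{\MMD}(\mathcal D_M)\le CM^{3/2}$, and the kernel $k+k^2$ achieves this bound;
\item[(iii)] $n_r(\mathcal D_M)\ge cM^{1+1/r}$.
\end{itemize}
In particular, $n_{\MMD}(\mathcal D_M)$ has exact order $M^{3/2}$.
\end{Thm}

So on $\mathcal D_M$ the variance test is polynomially better than every permutation test of fixed order. The example behind (iii) is the classical one in which a maximum beats a sum of squares. What is new is that the bound holds for the power of every statistic of order $r$.

\subsection{Power under contamination}\label{sec:general}
In this subsection $P$ is a distribution on an arbitrary measurable space. Call a random vector $W=(W_1,\dots,W_n)$ \emph{$(r,C_0)$-dominated} by $P$ if
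\begin{equation}\label{eq:dom}
\E F(W)^2\le C_0\int F^2\,dP^n
\end{equation}
for every $F$ of order $r$ with bounded summands. The coordinates of $W$ may be dependent. Necessarily $C_0\ge1$, and the property passes to subvectors and to smaller $r$. We put $\sgn0=0$.

\begin{Thm}\label{thm:general}
Let $W$ be $(r,C_0)$-dominated by $P$, let $Y^0\sim P^n$, and let $S$ contain each of $1,\dots,n$ independently with probability $\gamma$, where $1/\gamma\in\mathbb N$. Assume that $W,Y^0,S$ are independent. Put $Y_i=W_i$ for $i\in S$ and $Y_i=Y_i^0$ otherwise. Then every $F$ of order $r$ satisfies
\[
\Pr\big(\sgn F(Y)\ne\sgn F(Y^0)\big)\le\delta:=C_rC_0\,\gamma^{8^{-r}}.
\]
If $X\sim P^n$ is an independent first sample, every two-sample statistic $F(X,Y)$ of order $r$ satisfies $\Pr(p_F\le\alpha)\le\alpha+2\sqrt\delta$.
\end{Thm}

The bound does not depend on $n$, $P$ or $F$. Thus a second-moment calculation for bounded statistics controls the power of all statistics of the same order.

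\section{Conclusion}\label{sec:concl}
Comparing variances in operator norm can reduce the required sample size by an unbounded factor relative to every MMD test with a kernel fixed in advance. This happens already for the Gaussian kernel and a Gaussian null distribution. On the classes $\mathcal D_M$ the advantage is polynomial, with exponent $3/2$ up to a logarithm.

The lower bounds concern classes of alternatives, as they must: against one known alternative the log-likelihood ratio has order 1. They do not cover kernels or bandwidths selected using the second sample. We have not optimized the constants, and we do not claim that the exponent $1+1/r$ is attained for $r>2$.

\section{Proofs}\label{sec:proofs}
In Lemmas \ref{lem:stab}--\ref{lem:transfer}, $X\sim P^n$ and $X_J=(X_i)_{i\in J}$. We use the conventions $0/0=0$ and $a/0=\infty$ for $a>0$.

\begin{lemm}\label{lem:stab}
Let $F$ have order $r$. Obtain $\widetilde X$ from $X$ by resampling each coordinate independently with probability $\gamma$, where $1/\gamma\in\mathbb N$. Then
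\[
\E\min\{1,|F(\widetilde X)-F(X)|/|F(X)|\}\le C_r\gamma^{8^{-r}}.
\]
\end{lemm}

\begin{lemm}\label{lem:trunc}
Let $H=\sum_{|J|=r}g_J(X_J)$ with $r\ge1$ and $0\le g_J\le1$, and let $\tau=\E\min(1,H)$. If $\tau\le c_r$, there are measurable sets $B_A$, $1\le|A|<r$, such that
\[
\sum_A\Pr(X_A\in B_A)+\sum_{|J|=r}\E\big[g_J(X_J)1\{X_A\notin B_A\text{ for all }A\subset J\}\big]\le C_r\tau .
\]
\end{lemm}

\begin{lemm}\label{lem:transfer}
If $W$ is $(r,C_0)$-dominated by $P$, then every $F$ of order $r$ satisfies
\[
\E\min\{1,F(W)^2\}\le C_rC_0\,\E\min\{1,F(X)^2\}.
\]
\end{lemm}

\begin{lemm}\label{lem:acute}
In the construction of Section \ref{sec:gap}, $\Pr(\mathcal G^c)\le d^{-2}/2$ for large $d$. Let $n\le\sqrt d$ and $W_i=(\zeta_i\rho_iv_i+G_i)/\sqrt2$, where $(\zeta_i,\rho_i,G_i)$ are independent copies of $(\zeta,\rho,G)$. Then $W$ is $(2,C)$-dominated by $P=N(0,I_d)$, and each pair $(W_i,W_j)$, $i\ne j$, has density at most $2$ with respect to $P^2$.
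\end{lemm}

\begin{lemm}\label{lem:mmd}
Let $\kappa$ be a continuous positive definite kernel on $\mathbb R^d$ with $\int\kappa(x,x)\,d\bar P<\infty$ and $\MMD_\kappa(P,Q)>0$. The $p$-value of the MMD permutation test satisfies
\[
\E p\le C\,\frac{\|\Sigma_\kappa(\bar P)\|_{\HS}}{n\,\MMD_\kappa(P,Q)^2}.
\]
\end{lemm}

Sharper statements of the type of Lemma \ref{lem:stab} are known on the discrete cube \cite{Kane,KKL}; we give a short proof adapted from \cite{HKM}. Lemma \ref{lem:mmd} is a standard second-moment bound, compare \cite{KBW}.

\subsection{Proof of Theorem \ref{thm:gap}}
Let $S$ be the set of second-sample observations drawn from $R$. Two of them come from the same component with probability at most $\gamma^2n^2/(2L)\le C\gamma^2$. The vectors $v_a$ are exchangeable. Hence, at a cost of $C\gamma^2$ in total variation, we may assume that $Y$ is generated as in Theorem \ref{thm:general} from the vector $W$ of Lemma \ref{lem:acute}. We do so throughout.

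\emph{Part (ii).} Apply Theorem \ref{thm:general} with $r=2$. For the second assertion, condition on $X$ and apply it to $F(X,\cdot)-t$.

\emph{Part (i).} We first describe the Gram matrix. Put $s=\sigma\sqrt d$, $b=e^{-2\sigma d}$ and
\[
\omega_{ij}=\frac{2d-\|Z_i-Z_j\|^2}{\sqrt d},\qquad A_{ij}=\frac{e^{s\omega_{ij}}-1}{s}\quad(i\ne j),\qquad A_{ii}=0 .
\]
Then
\begin{equation}\label{eq:K}
K_Z=b\one\one^T+(1-b)(I+\epsilon A),\qquad \epsilon=\frac{\sigma\sqrt d}{e^{2\sigma d}-1}\le\frac1{2\sqrt d}.
\end{equation}
Regard $S$ as a subset of $\{1,\dots,2n\}$. Let $w_i$ be the sign $\zeta$ attached to observation $i$ if $i\in S$, and $0$ otherwise. Put $u_i=(\|Z_i\|^2-d)/\sqrt d$ and $\theta=\sqrt d\,\E|\ip U{U'}|\in[1/2,1]$. We claim that
\begin{equation}\label{eq:A}
A=\theta ww^T-u\one^T-\one u^T+B,\qquad \E[\,\|B\|\mid S]\le Cn^{3/4}.
\end{equation}

Condition on $S$. Each $\sqrt2Z_i$ can be written as a sum of two vectors, each the product of an independent $\chi_d$ radius and a unit vector. This gives $4n$ unit vectors $U_a$. Of these, $|S|$ have the form $\zeta v$; call them \emph{planted}. The others are independent with law $\nu$. Extend $w$ by zero to the $4n$ indices, and put
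\[
N_{aa'}=\sqrt d\,\ip{U_a}{U_{a'}}-\theta w_aw_{a'}\quad(a\ne a'),\qquad N_{aa}=0.
\]
The entries have bounded fourth moments, so the terms of $\E\tr N^4$ with a repeated index contribute $O(n^3)$. A term with four distinct planted indices has mean zero before conditioning on $\mathcal G$, and hence mean $O(1/d)$ afterwards. In any other term, integrate out an unplanted vector $U_a$ whose neighbors in the cycle are $a',a''$. This replaces $N_{a'a}N_{aa''}$ by $\ip{U_{a'}}{U_{a''}}$, so the term is $O(d^{-1/2})$ by H\"older's inequality. Since $n\le\sqrt d$, we get $\E\tr N^4\le Cn^3$ and $\E\|N\|\le Cn^{3/4}$.

Inserting the radii multiplies each inner product by a factor $\rho\rho'/d$, whose $L^2$ distance from 1 is $O(d^{-1/2})$. This changes the matrix by $O(n/\sqrt d)$ in expected Frobenius norm. Now add the four $2n\times2n$ blocks and use $\omega_{ij}=2\ip{Z_i}{Z_j}/\sqrt d-u_i-u_j$. This proves \eqref{eq:A} with $\omega_{ij}$ in place of $A_{ij}$, since the diagonal corrections have entries with bounded second moments and so have expected norm $O(\sqrt n)$.

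Finally, $|A_{ij}-\omega_{ij}|\le s\omega_{ij}^2e^{s|\omega_{ij}|}$. Under $P^2$, $\omega_{ij}$ is distributed as $2(d-\chi_d^2)/\sqrt d$, and the law of $(Z_i,Z_j)$ has density at most 2 with respect to $P^2$. So this last error has expected Frobenius norm at most $Csn$. As $s\le d^{-1/4}\le n^{-1/2}$, \eqref{eq:A} follows.

By the Markov and Chebyshev inequalities, the event
\begin{equation}\label{eq:event}
\gamma n/2\le|S|\le2\gamma n,\qquad \|B\|\le\theta|S|/20,\qquad (\one^Tw)^2/n\le|S|/20
\end{equation}
has probability at least $1-C\gamma^{-1}n^{-1/4}$. Assume that it holds, and fix any split. Put $\widetilde A=\Pi A\Pi=\Pi(\theta ww^T+B)\Pi$. Then $\|\widetilde A\|\le2\theta|S|$ and $\epsilon\|\widetilde A\|\le2\gamma$. By \eqref{eq:gram} and \eqref{eq:K}, $n\widehat V/(1-b)$ is the norm of the following operator on the range of $\Pi$:
\[
(I+\epsilon\widetilde A)^{1/2}\Lambda(I+\epsilon\widetilde A)^{1/2}
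=\Pi_+(I+\epsilon\widetilde A)\Pi_+-\Pi_-(I+\epsilon\widetilde A)\Pi_-+O(\epsilon^2\|\widetilde A\|^2).
\]
The largest eigenvalue of $\Pi_\pm\widetilde A\Pi_\pm$ on the range of $\Pi_\pm$ is within $\|B\|$ of $\theta\|\Pi_\pm w\|^2$. If $\gamma_0$ is small, we conclude that for every split
\[
\left|\frac1{\epsilon\theta}\Big(\frac{n\widehat V}{1-b}-1\Big)-\max_\pm\|\Pi_\pm w\|^2\right|\le\Big(\frac1{20}+C\gamma\Big)|S|\le\frac3{40}|S| .
\]
For the observed split the maximum equals $|S|-(\one^Tw)^2/n\ge0.95|S|$. For a split that puts at most $3/4$ of $S$ in each group, it is at most $0.75|S|$. Every such split therefore gives a strictly smaller value of $\widehat V$. By Hoeffding's inequality for the hypergeometric distribution, the remaining splits form a proportion at most $2e^{-|S|/8}\le2e^{-\gamma n/16}$.

\emph{Part (iii).} By \eqref{eq:gram} and \eqref{eq:K},
\[
\frac{n^2\widehat T^2}{(1-b)^2}=2n-2-\frac\epsilon n\big(\one^TA\one+\xi^TA\xi\big)+\epsilon^2\tr\{(\Lambda\widetilde A)^2\}.
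\]
For fixed $n$, $A$ is bounded in probability and $\epsilon\to0$. So the difference of $\widehat T^2$ between the splits $\xi$ and $\eta$ is a positive multiple of $F_\xi+o_p(1)$, where $F_\xi=\eta^TA\eta-\xi^TA\xi$ has order 2. This holds for both $(X,Y)$ and $(X,Y^0)$. For $\xi=\pm\eta$ the difference is exactly zero. For any other split,
\[
F_\xi(X,Y^0)=\frac2{\sqrt d}\sum_{i\ne j}(\eta_i\eta_j-\xi_i\xi_j)\ip{Z_i}{Z_j}+o_p(1),\qquad Z=(X,Y^0),
\]
which converges to a nondegenerate normal law. Apply Theorem \ref{thm:general} to $F_\xi-t$ and $F_\xi+t$, let $d\to\infty$, and then let $t\downarrow0$. The comparison of $\xi$ with $\eta$ has different outcomes for $(X,Y)$ and $(X,Y^0)$ with limiting probability at most $2\delta$. Hence the two $p$-values differ by at most $2\delta+o(1)$ in mean. The last step in the proof of Theorem \ref{thm:general} now gives (iii). \qed

\subsection{Proof of Corollary \ref{cor:gap}}
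Choose $\tau>0$ with $(1-\beta)(1-\tau)>\alpha+\tau$. With the constants of Theorem \ref{thm:gap}, choose $\gamma$ so that $C\gamma^c<\tau$ and $C\gamma^2\le\beta\tau/2$. Then choose $n_0$ so that $2e^{-\gamma n_0/16}\le\alpha$ and $C\gamma^{-1}n_0^{-1/4}\le\beta\tau/2$. Let $\mathcal C_d$ consist of the pairs \eqref{eq:Q} against which the variance test has power at least $1-\beta$ at $n=n_0$. By part (i) and Markov's inequality, the random pair lies in $\mathcal C_d$ with probability at least $1-\tau$. A test with power $1-\beta$ on $\mathcal C_d$ therefore has average power greater than $\alpha+\tau$. Parts (ii) and (iii) give $n_2(\mathcal C_d)>\sqrt d$ and $n_T(\mathcal C_d)\to\infty$.

For the upper bound, take $\kappa(x,y)=(\ip xy/d)^4$. If $Z,Z'$ are independent observations from components $a,a'$ of $R$, then $\ip Z{Z'}/d=\zeta\zeta't_{aa'}/2+O(d^{-1/2})$ in $L^8$. If one of them comes from $P$, it is $O(d^{-1/2})$ in $L^8$. Since $\kappa\ge0$, and $t_{aa'}\le d^{-1/4}$ for $a\ne a'$,
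\[
\MMD_\kappa^2\ge\gamma^2\Big(\frac cL-\frac C{d^2}\Big),\qquad
\|\Sigma_\kappa(\bar P)\|_{\HS}^2\le\iint\kappa^2\,d\bar P\,d\bar P\le C\Big(\frac1L+\frac1{d^2}\Big).
\]
Lemma \ref{lem:mmd} gives $\E p\le C\sqrt d/(\gamma^2n)$, and $\Pr(p>\alpha)\le\E p/\alpha$. \qed

\subsection{Proof of Theorem \ref{thm:poly}}
Write $v=\|\Sigma_k(\bar P)\|\le1$, $\Delta=\mu_k(P)-\mu_k(Q)$ and $\Theta=\Sigma_k(P)-\Sigma_k(Q)$. We have $\Sigma_k(\bar P)=\frac12\Sigma_k(P)+\frac12\Sigma_k(Q)+\frac14\Delta^{\otimes2}$, so $V\le2v$ and $\|\Delta\|^2\le4v$. On $\mathcal D_M$ it follows that $1/V\le2M$ and $1/v\le4M$.

\emph{Part (i).} Put $\phi_i=k(\cdot,Z_i)-\mu_k(\bar P)$, and take $\eta_i=1$ on the first sample. Then $\|\phi_i\|\le2$, $\E\phi_i=\eta_i\Delta/2$ and $\E\phi_i^{\otimes2}=\Sigma_k(\bar P)+\eta_i\Theta/2$. For a fixed split $\xi$ with group means $a_\pm$ of the $\phi_i$, the difference of the empirical covariance operators is
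\[
\widehat\Theta_\xi=\frac1n\sum_i\xi_i\phi_i^{\otimes2}-(a_+^{\otimes2}-a_-^{\otimes2}).
\]
The last term has norm at most $\|a_++a_-\|\,\|a_+-a_-\|$, whose mean is at most $C(\sqrt{v/n}+1/n)$. For independent signs $\varepsilon_i$, Rudelson's inequality \cite{Rudelson} states that
\[
\E_\varepsilon\Big\|\sum_i\varepsilon_i\phi_i^{\otimes2}\Big\|\le C\sqrt{\log(2n)}\,\max_i\|\phi_i\|\,\Big\|\sum_i\phi_i^{\otimes2}\Big\|^{1/2}.
\]
Together with symmetrization, it gives first $\E\|\sum_i\phi_i^{\otimes2}\|\le C(nv+\log n)$ and then
\[
\E\Big\|\widehat\Theta_\xi-\frac{\ip\xi\eta}{2n}\Theta\Big\|\le e_n:=C\Big(\sqrt{\frac{v\log n}n}+\frac{\log n}n\Big).
\]
A uniform split satisfies $|\ip\xi\eta|\le n$ with probability at least $1-C/n$. In that case $\|\widehat\Theta_\xi\|<\|\widehat\Theta_\eta\|$, provided that both errors are smaller than $V/4$. Hence $\E p_{\widehat V}\le C/n+8e_n/V$. As $p_{\widehat V}\le1$, this gives $\E p_{\widehat V}\le C\sqrt{M\log n/n}$, which proves (i).

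\emph{Part (ii).} The kernel $\kappa=k+k^2$ has the feature map $\phi\oplus\phi^{\otimes2}$, where $\phi=k(\cdot,x)$. Put $\mu=\mu_k(\bar P)$. For a self-adjoint Hilbert--Schmidt operator $A$,
\[
|\ip{A\phi}\phi-\ip{A\mu}\mu|\le2\|A(\phi-\mu)\|,
\]
so $\Var_{\bar P}\ip{A\phi}\phi\le4v\|A\|_{\HS}^2$. Thus $\Sigma_\kappa(\bar P)$ has norm at most $8v$ and trace at most 2, and its Hilbert--Schmidt norm is at most $4\sqrt v$. By Lemma \ref{lem:mmd} and \eqref{eq:pop},
\[
\E p\le\frac{C\sqrt v}{nV^2}\le\frac{CM}{n\sqrt v}\le\frac{CM^{3/2}}n .
\]

\emph{Part (iii).} Take $D\ge6$ points so far apart that their Gram matrix has its spectrum in $[1/2,2]$. Let $P$ be uniform on them. For each of these points $u$, put
\[
R_u=(1-1/D)P+\delta_u/D\le2P,\qquad Q_u=(1-\gamma)P+\gamma R_u .
\]
Then $v\le4/D$. Some $f\in H(k)$ with $\|f\|^2\le2$ equals 1 at $u$ and 0 at the other points, and it gives $V(P,Q_u)\ge\gamma/(8D)$. So all the pairs $(P,Q_u)$ lie in $\mathcal D_M$ when $D=\lfloor\gamma^2M/256\rfloor$.

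Let $u$ be uniform and, given $u$, let $W\sim R_u^n$. We show that $W$ is $(r,C_r)$-dominated by $P$ if $n\le D^{1+1/r}$. By Hoeffding's decomposition it suffices to treat $F=\sum_{|J|=j}h_J$, where $j\le r$ and each $h_J$ has $P$-mean zero in each argument. Integrating one argument of $h_J$ against $R_u$ substitutes $u$ for it and divides by $D$. So the Hoeffding component of $F$ under $R_u^n$ indexed by a set $A$ of size $j-l$ is an orthogonal projection of
\[
D^{-l}\sum_{J\supset A}h_J(x_A,u,\dots,u).
\]
For $l\ge1$, the mean over $u$ of $\|h_J(\cdot,u,\dots,u)\|_2^2$ is at most $D^{l-1}\|h_J\|_2^2$, with norms taken under $P$. By the Cauchy--Schwarz inequality and $R_u\le2P$, the component has average second moment at most
\[
2^r\,n^lD^{-l-1}\sum_{J\supset A}\|h_J\|_2^2\le2^r\sum_{J\supset A}\|h_J\|_2^2 .
\]
The last bound also holds for $l=0$. Summing over $A$ proves \eqref{eq:dom}.

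Fix $\gamma=\gamma(\alpha,\beta,r)$ so small that $\alpha+2\sqrt\delta<1-\beta$ in Theorem \ref{thm:general}. For $n\le D^{1+1/r}$, every permutation test of order $r$ then has power below $1-\beta$ against some $Q_u$. \qed

\subsection{Proof of Theorem \ref{thm:general}}
Condition on $Y^0$ and $S$. Put $a=F(Y^0)$ and $F_0(y_S)=F(y_S,Y^0_{S^c})-a$, which has order $r$. If $a\ne0$, a change of sign implies $|F_0(W_S)/a|\ge1$, and we apply Lemma \ref{lem:transfer} to $F_0/a$. If $a=0$, we apply it to $tF_0$ and let $t\to\infty$. In both cases the conditional probability of a change of sign is at most
\[
C_rC_0\int\min\{1,|F_0|/|a|\}\,dP^{S}.
\]
Averaging and using Lemma \ref{lem:stab} gives the first assertion.

For each permutation $\pi$, the difference $F(Z_\pi)-F(Z)$ has order $r$ in the second sample. So the $p$-values $p$ and $p^0$ computed from $(X,Y)$ and $(X,Y^0)$ satisfy $\E|p-p^0|\le\delta$. Since $(X,Y^0)$ is exchangeable,
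\[
\Pr(p\le\alpha)\le\Pr(p^0\le\alpha+\sqrt\delta)+\Pr(|p-p^0|>\sqrt\delta)\le\alpha+2\sqrt\delta .
\]
\qed

\subsection{Proof of Lemma \ref{lem:stab}}
Let $m=1/\gamma$, and let $\varepsilon$ be uniform on $\{-1,1\}^m$. Write $\varepsilon^i$ for $\varepsilon$ with coordinate $i$ reversed. For a multilinear polynomial $f$ with partial derivatives $f_i=\partial_if$, put
\[
u_i(f)=\frac{|f_i|}{|f|+|f_i|},\qquad b_r=\sup_{\deg f\le r}\frac1m\sum_i\E u_i(f).
\]
Since $f(\varepsilon)-f(\varepsilon^i)=2\varepsilon_if_i$,
\begin{equation}\label{eq:flip}
1\{\sgn f(\varepsilon)\ne\sgn f(\varepsilon^i)\}\le\min\Big\{1,\frac{|f(\varepsilon)-f(\varepsilon^i)|}{|f(\varepsilon)|}\Big\}\le3u_i(f).
\end{equation}
We prove $b_r\le C_rm^{-8^{-r}}$ by induction, starting from $b_0=0$.

Let $\deg f\le r$, $u_i=u_i(f)$, $w_i=\sgn f_i$ and $N=\sum_i\varepsilon_iw_i$. The function $w_i$ does not depend on $\varepsilon_i$. So for $i\ne l$,
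\[
\E[\varepsilon_i\varepsilon_lw_iw_l]=\E[\partial_lw_i\,\partial_iw_l]\le3\E u_l(f_i),
\]
and $\E N^2\le m+3m^2b_{r-1}$.

Put $\psi(a,s)=a/(|a|+s)$ and $g_j=\psi(f,|f_j|)\in[-1,1]$. Then
\[
\E[g_j\varepsilon_iw_i]=\tfrac12\E\big[\{g_j(\varepsilon)-g_j(\varepsilon^i)\}\varepsilon_iw_i\big].
\]
With $s=|f_j(\varepsilon)|$ and $s'=|f_j(\varepsilon^i)|$, write the difference in braces as
\[
\big[\psi(f(\varepsilon),s)-\psi(f(\varepsilon^i),s)\big]+\big[\psi(f(\varepsilon^i),s)-\psi(f(\varepsilon^i),s')\big].
\]
As $\psi$ is nondecreasing in $a$, the first bracket times $\varepsilon_iw_i$ is nonnegative. If $|f_i|\ge s>0$, it is at least $2s^2/(|f|+3s)^2\ge\frac29u_j^2$, because $\partial_a\psi=s/(|a|+s)^2$. The second bracket has absolute value at most $\min\{1,|s-s'|/s\}\le3u_i(f_j)$. Averaging over $i$ and $j$ gives
\[
\frac1{9m^2}\E\sum_{i,j}u_j^2\,1\{|f_i|\ge|f_j|\}\le\Big(\frac1m+3b_{r-1}\Big)^{1/2}+\frac32b_{r-1}.
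\]
The double sum is at least $\frac12\sum_{i,j}u_i^2u_j^2$. By Jensen's inequality the left side is at least $\frac1{18}(\frac1m\sum_j\E u_j)^4$. Hence $b_r\le C(1/m+b_{r-1})^{1/8}$, which completes the induction.

We pass to a general product space as in \cite{Peres,BOW}. Assign to each index $l\le n$ an independent uniform block $\ell(l)\in\{1,\dots,m\}$. Draw independent $X^{+1},X^{-1}\sim P^n$, and put $X(\varepsilon)_l=X_l^{\varepsilon_{\ell(l)}}$. Given these choices, $f(\varepsilon)=F(X(\varepsilon))$ has degree at most $r$. For a uniform $i$, the pair $(X(\varepsilon),X(\varepsilon^i))$ has the law of $(X,\widetilde X)$. By \eqref{eq:flip} the required mean is at most $3b_r$. \qed

\subsection{Proof of Lemma \ref{lem:trunc}}
For a nonnegative variable $N$ with finite second moment, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\E\min(1,N)\ge\E\frac N{1+N}\ge\frac{(\E N)^2}{\E N+\E N^2}.
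\end{equation}
We define families $(g_J^{(j)})_{j\le|J|\le r}$ by downward recursion, starting from $g_J^{(r)}=g_J$. For $|A|=j\in\{r-1,\dots,0\}$, put
\[
m_A(x_A)=\sum_{J\supsetneq A}\E[g_J^{(j+1)}\mid X_A=x_A].
\]
If $j\ge1$, call $x_A$ \emph{heavy} when $m_A(x_A)>1$, and let $g_A^{(j)}$ be the indicator of this event. For $|J|>j$, let $g_J^{(j)}(x_J)$ be $0$ if $x_J$ has a heavy subtuple of size $j$, and $g_J^{(j+1)}(x_J)$ otherwise.

Let $B_A$ consist of the heavy $x_A$ that have no heavy proper subtuple. A tuple contains a heavy subtuple exactly when it contains one lying in some $B_A$. So the left side of the lemma equals $m_\emptyset$. It suffices to prove, by downward induction on $j=|A|$, that
\begin{equation}\label{eq:link}
\E[\min(1,H)\mid X_A=x_A]\ge c_r\min\{1,m_A(x_A)\}.
\end{equation}

Condition on $X_A=x_A$, and put $N=\sum_{J\supsetneq A}g_J^{(j+1)}$ and $m=m_A(x_A)=\E N$. For every $A'\supsetneq A$,
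\[
\sum_{J'\supset A'}\E[g_{J'}^{(j+1)}\mid X_{A'}]\le2.
\]
Indeed, the term $J'=A'$ is at most 1. The other terms vanish if $X_{A'}$ is heavy, and otherwise sum to at most $m_{A'}\le1$. Grouping the pairs $J,J'$ by $A'=J\cap J'$, we obtain
\[
\E N^2\le m^2+2^{r+1}m .
\]
Write $N=N_1+N_2$, where $N_1$ contains the terms with $|J|=r$. If $\E N_1\ge m/2$, then \eqref{eq:link} follows from $N_1\le H$ and \eqref{eq:cs}. Otherwise $\E N_2\ge m/2$. Each term of $N_2$ is supported on heavy tuples $x_J$, where $\E[\min(1,H)\mid X_J]\ge c_r$ by induction. Hence $\E[N_2\min(1,H)]\ge c_rm/2$. The Cauchy--Schwarz inequality gives $\E\min(1,H)\ge(c_rm/2)^2/\E N^2$, which is \eqref{eq:link} with a smaller constant. \qed

\subsection{Proof of Lemma \ref{lem:transfer}}
We use induction on $r$, the case $r=0$ being trivial. Put $\tau=\E\min\{1,F(X)^2\}$. We may assume that $\tau$ is smaller than a constant depending on $r$. Write $F=\sum_{|J|\le r}F_J$, and for $|J|=r$ define
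\[
\Delta_J(x_J;x_J')=\sum_{A\subset J}(-1)^{|J\setminus A|}F_J(x_A,x'_{J\setminus A}).
\]
Let $X'$ be an independent copy of $X$. Use independent signs $\varepsilon_i$ to choose between $X_i$ and $X_i'$, and evaluate $F$ at the result. This gives a polynomial $f(\varepsilon)$ of degree at most $r$ with top coefficients $2^{-r}\Delta_J(X_J;X'_J)$. Bonami's inequality $\E_\varepsilon f^4\le9^r(\E_\varepsilon f^2)^2$ \cite[Chapter 9]{ODonnell} and \eqref{eq:cs} give $\E_\varepsilon\min(1,f^2)\ge c_r\min(1,\sum_J\Delta_J^2)$. So we can fix a value $x'$ of $X'$ for which
\[
\E\min\Big\{1,\sum_J\Delta_J(X_J;x_J')^2\Big\}\le C_r\tau .
\]
With $x'$ fixed, $F_J-\Delta_J$ has order $r-1$.

Apply Lemma \ref{lem:trunc} to $g_J=\min(1,\Delta_J^2)$. Call $x_J$ \emph{good} if none of its subtuples lies in a set $B_A$. Put $h_J=\Delta_J1\{x_J\text{ good},\ |\Delta_J|\le1\}$, so that $\sum_J\E h_J(X_J)^2\le C_r\tau$. Let $\mathcal E$ be the union of the events $\{x_A\in B_A\}$ and $\{x_J\text{ good},\ |\Delta_J|>1\}$. Their probabilities under $P^n$ sum to at most $C_r\tau$, and each involves at most $r$ coordinates. Applying \eqref{eq:dom} to each indicator, we get
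\[
\Pr(X\in\mathcal E)\le C_r\tau,\qquad\Pr(W\in\mathcal E)\le C_rC_0\tau .
\]

Let $F_1$ be the sum over $J$ of the top Hoeffding components of the bounded functions $h_J$. These components are orthogonal, so $\E F_1(X)^2\le C_r\tau$, and \eqref{eq:dom} gives $\E F_1(W)^2\le C_rC_0\tau$. Outside $\mathcal E$ we have $\Delta_J=h_J$ for all $J$. Hence there is a function $F_2$ of order $r-1$ with $F=F_1+F_2$ outside $\mathcal E$. It follows that $\E\min\{1,F_2(X)^2\}\le C_r\tau$. By induction,
\[
\E\min\{1,F(W)^2\}\le\Pr(W\in\mathcal E)+2\E F_1(W)^2+2\E\min\{1,F_2(W)^2\}\le C_rC_0\tau .
\]
\qed

\subsection{Proof of Lemma \ref{lem:acute}}
\emph{The event $\mathcal G$.} Before conditioning, write $(t_{ab})=(1-\bar t)I+\bar t\,\one\one^T+N$, where $\bar t=\E t_{12}\le d^{-1/2}$. The entries of $N$ above the diagonal are independent and centered, with sub-Gaussian norm at most $C/\sqrt d$. Therefore $\|N\|\le C\sqrt{L/d}$ with probability at least $1-4e^{-L}$ \cite[Corollary 4.4.8]{Vershynin}. For small $c_0$ this bound is at most $1/2$, and then $(t_{ab})$ is positive definite. Also $\Pr(t_{ab}>d^{-1/4})\le2e^{-\sqrt d/2}$. Thus $\Pr(\mathcal G^c)\le d^{-2}/2$ for large $d$.

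Put $U_i=\zeta_iv_i$. Each $U_i$ has law $\nu$. If $U\sim\nu$, then $(\rho U+G)/\sqrt2\sim P$. By conditioning on all $\rho_i$ and $G_i$, it suffices to prove the remaining assertions for $(U_1,\dots,U_n)$ and $\nu$.

\emph{Marginal densities.} Without conditioning on $\mathcal G$, any two of the variables $\zeta_i\zeta_jt_{ij}$, $i<j$, are independent, each with the law of $\ip U{U'}$. After conditioning, their joint density with respect to this product law is at most $1/\Pr(\mathcal G)\le1+d^{-2}$. Its $L^2$ distance from 1 is therefore at most $1/d$. So for functions $a,a'$ that are centered under the law of $\ip U{U'}$, and for distinct pairs $\{i,j\}$ and $\{i',j'\}$,
\begin{equation}\label{eq:radial}
|\E\,a(\ip{U_i}{U_j})\,a'(\ip{U_{i'}}{U_{j'}})|\le d^{-1}\|a\|_2\|a'\|_2 .
\end{equation}

Let $\ell_j$ be the density of $(U_1,\dots,U_j)$ with respect to $\nu^j$. Both laws are orthogonally invariant, so $\ell_j$ is the ratio of the densities of their Gram matrices. In particular, $\ell_2\le1+d^{-2}$ and $\|\ell_2-1\|_2\le1/d$. We claim that
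\begin{equation}\label{eq:l4}
\|\ell_3\|_2\le\|\ell_4\|_2\le C .
\end{equation}
Under $\nu^j$, the off-diagonal entries of the Gram matrix $\Gamma$ have density proportional to $(\det\Gamma)^{(d-j-1)/2}$ \cite[Section 5.1]{Muirhead}. Take $j=4$, and let $e\in\mathbb R^6$ list these entries. For all $4\times4$ correlation matrices, $\det\Gamma\le\exp(-c\|e\|^2)$, so the normalizing factor is at least $cd^3$. On the set $\|e\|_\infty\le d^{-1/4}$ we have $\log\det\Gamma=-(1+o(1))\|e\|^2$. Hence the density is at least $cd^3\exp(-0.6\,d\|e\|^2)$ there. The corresponding density for $(U_1,\dots,U_4)$ is supported on this set. By the case $j=2$ of the same formula, it is at most $Cd^3\exp(-d\|e\|^2/2)$. Thus $\|\ell_4\|_2^2\le Cd^3\int\exp(-0.4\,d\|e\|^2)\,de\le C$. Since $\ell_3$ is a conditional expectation of $\ell_4$, \eqref{eq:l4} follows.

\emph{Correlations between pairs.} Let $h,h'\in L^2(\nu^2)$ have mean zero in each argument. We use the multiplicity argument familiar from quasirandom groups \cite{Gowers}. For large $d$, the irreducible representations of $SO(d)$ other than the trivial and the standard ones have dimension at least $d(d-1)/2$.

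Consider the self-adjoint operator on $L^2(\nu^2)$ with kernel $\ell_4(x,y;x',y')$. It commutes with $SO(d)$. So it preserves the space of invariant functions, which are the functions of $\ip xy$, and the orthogonal complement of that space. On centered invariant functions its bilinear form is bounded by \eqref{eq:radial}.

Now take an eigenspace in the complement, with eigenvalue $\lambda\ne0$. Because of the random signs, its elements are even under $(x,y)\mapsto(-x,-y)$. An equivariant map of $(x,y)$ into $\mathbb R^d$ has the form $a(\ip xy)x+a'(\ip xy)y$ and is odd. So the eigenspace contains neither the trivial nor the standard representation, and its dimension is at least $d(d-1)/2$. Hence $\lambda^2d(d-1)/2\le\|\ell_4\|_2^2\le C$, and
\begin{equation}\label{eq:disjoint}
|\E\,h(U_1,U_2)h'(U_3,U_4)|\le Cd^{-1}\|h\|_2\|h'\|_2 .
\end{equation}

Next condition on $U_1=x$, and consider the operator on $L^2(\nu)$ with kernel $\ell_3(x,\cdot,\cdot)$. Its Hilbert--Schmidt norm is $\|\ell_3\|_2$ for every $x$. It commutes with the stabilizer $SO(d-1)$ of $x$, whose nontrivial irreducible representations have dimension at least $d-1$. The invariant functions are the functions of $\ip x\cdot$. On the centered ones \eqref{eq:radial} applies, since the Gram matrix is independent of $U_1$. The same argument, followed by integration over $x$, gives
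\begin{equation}\label{eq:share}
|\E\,h(U_1,U_2)h'(U_1,U_3)|\le Cd^{-1/2}\|h\|_2\|h'\|_2 .
\end{equation}

\emph{Domination.} Let $F=f_0+\sum_if_i+\sum_{i<j}h_{ij}$ be the Hoeffding decomposition under $\nu^n$. From $\|\ell_2-1\|_2\le1/d$,
\[
\E\Big(\sum_if_i(U_i)\Big)^2\le(1+n/d)\sum_i\|f_i\|_2^2 .
\]
A pair of indices meets at most $2n$ other pairs and is disjoint from at most $n^2$. By $\ell_2\le2$, \eqref{eq:disjoint} and \eqref{eq:share},
\[
\E\Big(\sum_{i<j}h_{ij}(U_i,U_j)\Big)^2\le C\Big(1+\frac n{\sqrt d}+\frac{n^2}d\Big)\sum_{i<j}\|h_{ij}\|_2^2 .
\]
For $n\le\sqrt d$, these bounds give \eqref{eq:dom}. \qed

\subsection{Proof of Lemma \ref{lem:mmd}}
Put $\phi_i=\kappa(\cdot,Z_i)-\mu_\kappa(\bar P)$, $\Delta=\mu_\kappa(P)-\mu_\kappa(Q)$, $h=\|\Sigma_\kappa(\bar P)\|_{\HS}$ and $q=h/(n\|\Delta\|^2)$. The MMD statistic orders the splits in the same way as $F_\xi=\sum_{i\ne j}\xi_i\xi_j\ip{\phi_i}{\phi_j}$. The $\phi_i$ are independent, with means $\eta_i\Delta/2$ and covariance operators at most $2\Sigma_\kappa(\bar P)$. So for every fixed split,
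\[
\E F_\xi=\tfrac14\|\Delta\|^2(\ip\xi\eta^2-2n),\qquad\Var F_\xi\le C(n^3h\|\Delta\|^2+n^2h^2).
\]
A uniform split has $|\ip\xi\eta|\le n$ with probability at least $1-C/n$, and then $\E F_\eta-\E F_\xi\ge\frac34n^2\|\Delta\|^2$. Chebyshev's inequality gives $\E p\le C(1/n+q+q^2)$. Since $h\ge\|\Delta\|^2/4$, we have $1/n\le4q$. As $p\le1$, it follows that $\E p\le Cq$. \qed

\end{document}
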